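# Order $n^{7/4}$ Examinees Are Necessary and Sufficient for Oracle-Rate Ability Ordering on Every Monotone $n$-Item Test

Claude

*Autonomous unpublished manuscript*

The ordering of $J$ examinees from their responses to $n$ binary items is studied when the item characteristic curves are unknown. The only assumptions are unidimensionality, local independence, nondecreasing curves, and random sampling from a continuous ability distribution. A split-half procedure is constructed whose expected proportion of misordered pairs is at most a universal constant times $K^*+n^{5/2}/J^2$, where $K^*$ is the smallest error attainable on the same test when all curves are known. With $J\ge n^{7/4}$ the error is within a constant factor of $K^*$ on every such test, and no procedure has this property when $J=o(n^{7/4})$. When $J$ is at least of order $n$, abilities and curves are jointly consistently estimated, in mean absolute error, whenever abilities could be consistently estimated with the curves known. No procedure achieves this when $J=o(n)$. The procedure has no tuning constants, but it requires an exhaustive search.

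Key words: item characteristic curve, monotone homogeneity, ordinal ability estimation, oracle inequality, joint consistency.

## Introduction

A main purpose of nonparametric item response theory (IRT) is to order examinees without choosing a parametric family for the item characteristic curves (ICCs) (Mokken, 1971; Ramsay, 1991). Douglas (1997) proved that ranked total scores and kernel smoothed ICCs are jointly consistent as the test length $n$ and the sample size $J$ grow. He assumed smooth ICCs, a test characteristic curve with slope bounded away from zero, and a sample size between a multiple of $n^{3/2}$ and a power of $n$. He also noted that parametric IRT prefers ability estimates that use the whole response pattern. Such estimates depend on the ICCs. This paper asks how much accuracy must be lost when the ICCs are unknown, and how many examinees are needed to make up the loss.

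Let $\Theta_1,\ldots,\Theta_J$ be the abilities, and let $P=(P_1,\ldots,P_n)$ be the ICCs. The risk of an estimated ranking $\hat R$ is the expected Kendall distance

$$K(\hat R,P)=E\tau,\qquad \tau=\binom J2^{-1}\#\{j<k:(\hat R_j-\hat R_k)(\Theta_j-\Theta_k)<0\}.\tag{1}$$

The benchmark is an *oracle* who knows $P$ and orders each pair of examinees by the Bayes rule. Its error probability $K^*(P)$ is a lower bound on the risk of every procedure.

Total scores can fall far short of this benchmark. Suppose half the items are Guttman items (0–1 step functions) with equally spaced thresholds, and the rest are coin flips. Then $K^*$ is of order $1/n$, while the total score misorders a proportion of order $n^{-1/2}$. If only $n^{1/3}$ of the items are Guttman items, the total score is asymptotically no better than chance, although $K^*\to0$. In these examples the useless items are easy to find. In general, each ability level has its own informative items, and identifying them seems to require the ordering that is being sought.

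We show that a single procedure satisfies

$$K(\hat R,P)\le C\left\{K^*(P)+\frac{n^{5/2}}{J^2}\right\}\tag{2}$$

for every unidimensional, locally independent test with nondecreasing ICCs. The constant $C$ is universal, and there are no logarithmic factors. Because $K^*$ is always at least of order $1/n$, the remainder can be dropped once $J\ge n^{7/4}$. We prove that this exponent cannot be lowered. We also obtain a necessary and sufficient condition for joint consistency, in mean absolute error, when $J$ is at least of order $n$.

Existing theory does not give such comparisons. Grayson (1988) showed that the total score orders abilities stochastically, which says nothing about its efficiency. Douglas (2001) and He (2024) established asymptotic identifiability under regularity conditions on the ICCs. Ramsay and Wiberg (2017) proposed scoring with ability-dependent weights derived from estimated ICCs.

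The closest mathematical work concerns matrices with monotone columns and permuted rows (Flammarion, Mao, & Rigollet, 2019). Pilliat, Carpentier, and Verzelen (2023) found the minimax rate for ranking the rows in squared Frobenius loss. In our notation it is $J^{2/3}n^{1/2}+J$, up to logarithmic factors, and they attain it in polynomial time. That is a worst-case bound, and it reaches its floor at $J\approx n^{3/2}$. Matching the oracle separately on each test turns out to require polynomially more examinees. It also requires using items whose probabilities are near 0 or 1, to which Frobenius loss is nearly blind. Ma, Cai, and Li (2021) obtained Kendall rates for one estimated linear score, under conditions on signal strength and spacing. No such conditions are imposed here.

Two ideas are borrowed. Disagreement between conditionally independent classifiers bounds their errors, as in the theory of co-training (Blum & Mitchell, 1998; Dasgupta, Littman, & McAllester, 2002). Monotonicity limits how many items can change appreciably over a short interval, a fact also exploited by Pilliat et al. The main new step is an approximation result. For any monotone test, it constructs pass–fail rules that have oracle accuracy and whose total complexity is of the smallest possible order.

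The next section gives the notation, and the third describes the procedure. The fourth states the assumptions and theorems, and the fifth discusses them. Complete proofs are in the appendix.

## Monotone IRT Models and Notation

The finite-sample results concern one test of length $n\ge1$ taken by $J\ge2$ examinees. For limits we use Douglas's triangular arrays, in which the test of length $n$ is taken by $J_n$ examinees and need not share items with any other test.

Notation:

1. $Y_j=(Y_{j1},\ldots,Y_{jn})$ = the binary responses of examinee $j$.
2. $E_\theta$ = expectation for an examinee of ability $\theta$.
3. $R_j$ = the rank of $\Theta_j$, with 1 the lowest.
4. $\varphi(p)=\arcsin\sqrt p$.
5. $D_S(\theta,\theta')=\sum_{i\in S}\{\varphi(P_i(\theta'))-\varphi(P_i(\theta))\}^2$ for a set $S$ of items. We write $D$ when $S$ is the whole test.
6. $\omega(P)=\Pr[D(\Theta_1,\Theta_2)\le1]$.
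7. $C,c$ = positive constants that may change from line to line. They are universal unless stated otherwise.

The quantity $D$ measures the information that the test carries for distinguishing two abilities, and $\omega$ is the chance that it carries little about a random pair. For nondecreasing ICCs, $D_S$ is superadditive:

$$D_S(\theta,\theta'')\ge D_S(\theta,\theta')+D_S(\theta',\theta'')\qquad(\theta\le\theta'\le\theta'').\tag{3}$$

## Split-Half Ability and ICC Estimation

The procedure searches for simple pass–fail rules on which two halves of the test agree. A *cut rule* on a set $H$ of items has the form

$$h(y)=1\Big\{\sum_{i\in H}z_iy_i>\nu\Big\},\qquad z_i\ge0,\quad \nu\in\mathbb R.$$

Each cut rule is declared to be of one of the following types, and its penalty is $\kappa+\log J$.

| Type | Weights | $\kappa$ |
|---|---|---|
| Total | $z_i=1$ for all $i\in H$ | $0$ |
| Dyadic, of size $M\ge1$ | $z_i=\lfloor2^{k_i-1}\rfloor$, with integers $k_i\ge0$ summing to $M$ | $n^{7/10}M^{3/10}$ |
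| Sparse, of size $1\le s\le n$ | at most $s$ nonzero weights | $s\log(e+(n+J)/s)$ |

A *chain* on $H$ combines cut rules $h_1^+,h_1^-,\ldots,h_L^+,h_L^-$ on $H$, for some $L\ge1$. It is the function $g=f_L$, where

$$f_0=0,\qquad f_l=\max\{h_l^+,\min(h_l^-,f_{l-1})\}.\tag{4}$$

Starting from $l=L$, the chain passes the examinee if $h_l^+=1$, fails the examinee if $h_l^+=h_l^-=0$, and otherwise moves to the next level down. Every chain is nondecreasing in each response. For two chains, $\operatorname{pen}(g,g')$ is the sum of the penalties of all their cut rules.

*Step 1.* Assign each item independently to half $A$ or half $B$, with equal probabilities.

*Step 2.* For each $r=1,\ldots,J-1$, minimize

$$\#\{j:g(Y_j)\ne g'(Y_j)\}+\big|\#\{j:g(Y_j)=0\}-r\big|+\operatorname{pen}(g,g')\tag{5}$$

over chains $g$ on $A$ and $g'$ on $B$. Let $\Gamma_r$ be the minimum, and let $\hat g_r$ be the first chain of a minimizing pair. The minimum exists because only finitely many Boolean functions and lists of types have penalty below any given bound.

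*Step 3.* Compute $T_j=1+\sum_r\hat g_r(Y_j)$. Let $\hat R_j$ be the rank of $T_j$, with ties broken by index.

*Step 4.* Estimate ability on the uniform scale by $\hat\Theta_j=\hat R_j/(J+1)$.

*Step 5.* Estimate $P_i$ by isotonic regression of the responses to item $i$ on $\hat R$. That is, let $S_i$ interpolate linearly the values $S_i(r/J)=J^{-1}\sum_{j:\hat R_j\le r}Y_{ji}$, $r=0,\ldots,J$, and let $\hat P_i$ be the right derivative of the greatest convex minorant of $S_i$.

## Large Sample, Long Test Theory

Assumptions:

M1. Examinees are independent, and their abilities are uniform on $[0,1]$. For a continuous ability distribution, uniformity is only a choice of scale.

M2. Given $\Theta_j$, the responses $Y_{ji}$ are independent Bernoulli variables with means $P_i(\Theta_j)$.

M3. Each $P_i:[0,1]\to[0,1]$ is nondecreasing. Curves may jump, be constant, or take the values 0 and 1.

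A model satisfying M1 through M3 is called *monotone*. A *procedure* is any possibly randomized function of the responses.

### Ordinal Ability Estimation

The first theorem determines the oracle error up to constants.

*Theorem 1.* For every monotone model, $\omega(P)\ge1/(2n)$ and

$$c\,\omega(P)\le K^*(P)\le C\,\omega(P).$$

*Theorem 2.* For every monotone model and all $n\ge1$ and $J\ge2$, the ranking of Step 3 satisfies (2). For every integer $1\le s\le n$ it also satisfies

$$K(\hat R,P)\le C\left\{\frac ns K^*(P)+\frac sJ\log^2\Big(e+\frac{n+J}{s}\Big)\right\}.\tag{6}$$

The remainder in (2) cannot be removed by allowing a larger constant in front of $K^*$.

*Theorem 3.* For every $C_0\ge1$ there are $c_0>0$ and $n_0$ with the following property. If $n\ge n_0$ and $2\le J\le c_0n^{7/4}$, then for every procedure $\tilde R$ there is a monotone model with

$$K(\tilde R,P)\ge C_0K^*(P)+c_0\min\left\{1,\frac nJ,\frac{n^{5/2}}{J^2}\right\}.$$

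Thus the remainder in (2) has the exact order for $n^{3/2}\le J\le c_0n^{7/4}$. For $n\le J\le n^{3/2}$, the bound (6) with $s=n$ is exact up to its squared logarithm.

The exponents have a simple source. The ICCs can conceal the ordering inside about $\sqrt n$ groups, each containing about $n$ examinees. These groups hold a proportion $\sqrt n\,(n/J)^2$ of all pairs. The rest of the test can meanwhile resolve ability to within order $1/n$. The two quantities meet at $J=n^{7/4}$.

*Theorem 4.* Let $J=J_n$. The ratio

$$\inf_{\tilde R}\ \sup_{P\ \mathrm{monotone}}\ \frac{K(\tilde R,P)}{K^*(P)}$$

stays bounded as $n\to\infty$ if and only if $\liminf J_n/n^{7/4}>0$.

Sufficiency follows from (2) and Theorem 1, which gives $K^*\ge c/n$. Necessity follows from Theorem 3, because $C_0$ is arbitrary.

### Joint Consistency of Ability and ICC Estimates

Consider a triangular array of monotone models, and write $D_n$ for the function $D$ of the $n$th test. The relevant condition is of the kind introduced by Kakutani (1948) for product measures:

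$$D_n(\theta,\theta')\to\infty\qquad\text{for all }0<\theta<\theta'<1.\tag{7}$$

The divergence may be arbitrarily slow.

*Theorem 5.* Assume M1 through M3.

(a) If some ability estimator has expected absolute error tending to zero, then (7) holds. This applies even to estimators that use the true ICCs.

(b) If (7) holds and $\liminf J_n/n>0$, then the estimates of Steps 4 and 5 satisfy

$$E\,\frac1{J_n}\sum_j|\hat\Theta_j-\Theta_j|\to0,\qquad E\max_{i\le n}\int_0^1|\hat P_i-P_i|\,d\theta\to0.$$

If, on each compact subinterval of $(0,1)$, all ICCs in the array share a Lipschitz constant, then on each such subinterval $\max_i\sup_\theta|\hat P_i(\theta)-P_i(\theta)|\to0$ in probability.

(c) If $\liminf J_n/n=0$, then for every sequence of procedures there is an array satisfying (7) on which the expected average absolute error of the ability estimates does not tend to zero.

## Discussion

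For monotone tests, ignorance of the ICCs has a cost that is governed by three sample sizes. Order $n$ examinees give consistency whenever consistency is possible. At order $n^{3/2}$, the lower bound in Douglas's assumption A5, the remainder in (2) falls to $n^{-1/2}$. Order $n^{7/4}$ examinees give the oracle rate on every test.

The procedure also reports on its own accuracy. By Lemma 5, the observable quantity $J^{-2}\sum_r\Gamma_r$ bounds $\tau$, up to a universal factor, with probability at least $1-1/J$. The proof of Theorem 2 shows that its expectation is of order $K^*$ when $J\ge n^{7/4}$.

A constant factor must be conceded however large the sample is. Take one Guttman item with threshold $1/2$ and one fair coin flip, so that $K^*=1/4$. Exchanging the two items leaves the manifest distribution unchanged. Averaged over these two models, the best rule orders by total score and errs with probability $5/16$. The constant in (2) is therefore at least $5/4$. The constant produced by the proof is far larger and has not been optimized.

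Several limits should be kept in view. Step 2 is an exponential search, and we do not know whether (2) can be attained in polynomial time. Douglas (1997) allowed some nonmonotone items and obtained almost sure uniform convergence. Here all items are monotone, and ability errors are averaged over examinees. Finally, the models behind Theorem 3 have jumps, so smoother classes of tests may need fewer examinees.

## Appendix

Besides the inequalities of Hoeffding and Bernstein and Sauer's lemma, we use three published results.

*Two-point bounds* (Tsybakov, 2009, Lemmas 2.3 and 2.6). Suppose two equally likely distributions have Hellinger affinity $\rho$ and Kullback–Leibler divergence $\mathrm{KL}$. Then every decision between them errs with probability at least $\max(\rho^2,e^{-\mathrm{KL}})/4$.

*Relative deviations* (Boucheron, Bousquet, & Lugosi, 2005, Theorem 5.1). Suppose a class of binary functions induces at most $\mathcal S$ patterns on any $2J$ points. Let $\bar f$ be the mean of $f$ over $J$ independent, identically distributed observations, and put $x=\log(4\mathcal S/\delta)$ for $0<\delta<1$. Each of the inequalities $Ef-\bar f\le2\sqrt{x\,Ef/J}$ and $\bar f-Ef\le2\sqrt{x\bar f/J}$ holds for the whole class with probability at least $1-\delta$. They imply, respectively,

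$$J\,Ef\le2J\bar f+4x,\qquad J\bar f\le2J\,Ef+4x.\tag{8}$$

*The Dvoretzky–Kiefer–Wolfowitz (DKW) inequality* (Massart, 1990). An empirical distribution function based on $J$ observations is at uniform distance more than $u$ from its mean with probability at most $2e^{-2Ju^2}$.

If $g$ is nondecreasing in each response, then $E_\theta g$ is nondecreasing in $\theta$. To see this, write $Y_i=1\{U_i\le P_i(\theta)\}$ with independent uniform $U_i$. We use this fact without further comment.

*Lemma 1.* $\omega\ge1/(2n)$ and $K^*\ge e^{-4}\omega/4$.

*Proof.* The function $\Phi=\sum_i\varphi(P_i)$ takes values in $[0,2n)$, and $D(\theta,\theta')\le\{\Phi(\theta')-\Phi(\theta)\}^2$. With probability at least $1/(2n)$, $\Phi(\Theta_1)$ and $\Phi(\Theta_2)$ have the same integer part. This gives the first claim.

Now reveal the unordered pair $\{\theta,\theta'\}$, and put $\delta_i=|\varphi(P_i(\theta'))-\varphi(P_i(\theta))|$. The two possible orders give response distributions with affinity $\prod_i\cos^2\delta_i$. If $D(\theta,\theta')\le1$, this is at least $e^{-2}$, since $\cos u\ge e^{-u^2}$ on $[0,1]$. Apply the two-point bound. □

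Next the ability scale is divided into cells. Let $d$ be either $D$ or $D_{\min}=\min(D_A,D_B)$; both satisfy (3). Fix $a\ge1$ and an integer $N\ge1$. Put $x_0=0$. Let $x_b$ be the first multiple of $1/N$ in $(x_{b-1},1]$ with $d(x_{b-1},x_b)\ge a$, or 1 if there is none, and stop at $x_\beta=1$. The cells are $I_b=(x_{b-1},x_b]$, with lengths $q_b$. There are $\beta\le N$ of them, and $d\ge a$ across each one except possibly the last. Put $Q=\sum_bq_b^2$.

*Lemma 2.* For $d=D_{\min}$, the expectation over the random split satisfies $EQ\le Ca\omega+2/N$.

*Proof.* For either choice of $d$ we have $d(x_{b-1},x_b-1/N)<a$. Hence

$$Q\le2\sum_b(q_b-1/N)^2+2/N\le2\Pr[d(\Theta_1,\Theta_2)<a]+2/N.\tag{9}$$

By convexity, $\log\{(1+e^{-u})/2\}\le-u/5$ on $[0,\pi^2/4]$. For fixed abilities, Markov's inequality over the split therefore gives

$$\Pr[D_A<a]\le e\prod_i\frac{1+e^{-\delta_i^2/a}}2\le e\cdot e^{-D/(5a)},$$

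and the same holds for $B$.

Let $q_b'$ be the cell lengths for $d=D$, threshold 1, and $N=n$. By (9) and Lemma 1, $\sum_bq_b'^2\le6\omega$. By (3), $D\ge|b-b'|-1$ between points of cells $b$ and $b'$. Thus

$$Ee^{-D(\Theta_1,\Theta_2)/(5a)}\le\sum_{b,b'}q_b'q_{b'}'e^{-(|b-b'|-1)_+/(5a)}\le Ca\omega.$$

Substitute in (9). □

For $x<x'$, say that a rule $h$ *separates $(x,x']$ with error $\eta$* if $E_xh\le\eta$ and $E_{x'}h\ge1-\eta$. It then separates every larger interval with the same error. Define two additive functions of an interval:

$$V_S=\sum_{i\in S}\{P_i(x')-P_i(x)\},\qquad W=\sum_{i=1}^n\int_{P_i(x)}^{P_i(x')}\frac{du}{\{u(1-u)\}^{3/4}}.$$

For the whole scale, $W\le8n$.

*Lemma 3.* A total rule on $S$ separates $(x,x']$ with error $\exp(-V_S^2/(2n))$. If $D_S(x,x')\ge1$, then a dyadic rule on $S$ of size

$$M\le10\,W^{5/3}V_S^{1/3}$$

separates it with error $\exp(-D_S(x,x')/400)$.

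*Proof.* The first claim is Hoeffding's inequality, with the threshold midway between the two means.

For the second, discard items with $P_i(x)=P_i(x')$. Write $p_i=P_i(x)$ and $p_i'=P_i(x')$, and put

$$\Delta_i=p_i'-p_i,\qquad v_i=p_i'(1-p_i),\qquad\sigma_i=\Delta_i/\sqrt{v_i}.$$

Then $\Delta_i\le v_i\le1$, and $u(1-u)\le v_i$ for $u\in[p_i,p_i']$. Also

$$\sin\{\varphi(p_i')-\varphi(p_i)\}=\frac{\Delta_i}{\sqrt{p_i'(1-p_i)}+\sqrt{p_i(1-p_i')}}\le\sigma_i.$$

Therefore $\mathcal I=\sum_i\sigma_i^2\ge(4/\pi^2)D_S\ge2D_S/5$.

Let $U=\sum_i\sigma_i$ and $\lambda=2U/\mathcal I$. Give weight zero to the items with $\lambda\sigma_i<1$. They contribute at most $U/\lambda=\mathcal I/2$ to $\mathcal I$. For every other item, $u_i=\lambda\Delta_i/v_i$ lies in $[1,\lambda]$. Let $z_i=2^{k_i-1}$ be the largest power of two not exceeding $u_i$.

The means of $\sum_iz_iY_i$ at $x$ and $x'$ differ by at least $\lambda\mathcal I/4$. Both variances are at most $\lambda^2\mathcal I$, and each weight is at most $\lambda$. With the threshold at the midpoint, Bernstein's inequality bounds both errors by

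$$\exp\left\{-\frac{(\lambda\mathcal I/8)^2}{2\lambda^2\mathcal I+\lambda^2\mathcal I/12}\right\}=e^{-3\mathcal I/400}\le e^{-D_S/400}.$$

For a retained item put $w_i=\lambda\Delta_iv_i^{-3/4}$. Then $w_i\ge1$ and $w_i^2=u_i\lambda\sigma_i\ge u_i$, so $k_i\le1+2\log_2w_i\le2w_i$. Since $\sum_i\Delta_iv_i^{-3/4}\le W$, we get $M\le2\lambda W=4UW/\mathcal I$. Finally, Hölder's inequality gives $U\le V_S^{1/3}W^{2/3}$, and $\mathcal I\ge2/5$. □

A single cut rule may err with constant probability even far from its intended cut point. The next lemma uses chains to suppress these distant errors at little cost.

*Lemma 4.* Fix the split, and form the cells with $d=D_{\min}$. Each cell $b$ has chains $g_b^A$ on $A$ and $g_b^B$ on $B$, with joint penalty $\operatorname{pen}_b$, such that

$$\operatorname{err}_b=\sum_{H\in\{A,B\}}\Pr[g_b^H(Y_1)\ne1\{\Theta_1>x_b\}]\quad\text{satisfies}\quad\sum_bq_b\operatorname{err}_b\le CQ.$$

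The chains can be chosen to satisfy the following as well.

(i) If $a=1$ and $N=n$, then $\sum_bq_b\operatorname{pen}_b\le Cn^{5/4}\sqrt Q+C\log(en)\log J$.

(ii) If $a=n/s$ and $N=\lceil J/s\rceil$, then $\operatorname{pen}_b\le Cs\log^2(e+(n+J)/s)$.

*Proof.* Put $m_0=0$ and $m_l=m_{l-1}+800\,l\,2^l$. Let $L$ be the first index with $m_L\ge N$, so that $L\le C\log(eN)$. For $1\le l\le L$, define two windows around cell $b$:

- The $l$th upper window is the union of cells $b+m_{l-1}+1,\ldots,b+m_l$. It exists if $b+m_l<\beta$.
- The $l$th lower window is the union of cells $b-m_l,\ldots,b-m_{l-1}-1$. It exists if $b-m_l\ge1$.

An existing window consists of $2^l$ groups of $800l$ consecutive cells. By (3), $D_H\ge800la$ across each group, for both halves $H$.

Fix $H$. We shall choose cut rules $h_l^+$ and $h_l^-$ on $H$ that separate the upper and lower windows with error $e^{-2l}$; Lemma 3 shows that such rules exist. For a missing window take $h_l^+\equiv0$ or $h_l^-\equiv1$, both of which are total rules. Let $g_b^H$ be the chain (4).

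Suppose $\theta\in I_{b'}$ and $m_l<|b-b'|\le m_{l+1}$ for some $l\ge1$. Then $l<L$. If $b'>b$, the $l$th upper window exists, and it and all lower windows lie below $\theta$. The chain equals 1 provided $h_l^+=1$ and $h_k^-=1$ for all $k>l$. If $b'<b$, the $l$th lower window exists, and it and all upper windows lie above $\theta$. The chain equals 0 provided $h_l^-=0$ and $h_k^+=0$ for all $k\ge l$. In either case it errs with probability at most $3e^{-2l}$.

Put $\zeta(k)=1$ for $0\le k\le m_1$, and $\zeta(k)=3e^{-2l}$ for $m_l<k\le m_{l+1}$. Then $\sum_k\zeta(k)<\infty$, and

$$\sum_bq_b\operatorname{err}_b\le2\sum_{b,b'}q_bq_{b'}\zeta(|b-b'|)\le CQ.$$

For (i), consider a window of level $l$, with values $V_H$ and $W$. If $V_H\ge2\sqrt{ln}$, use a total rule, which has error at most $e^{-2l}$ and $\kappa=0$. Otherwise choose the group whose values $V',W'$ minimize $V'/V_H+W'/W$. This minimum is at most $2^{1-l}$, so

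$$V'\le2^{2-l}\sqrt{ln},\qquad W'\le2^{1-l}W.$$

Use the dyadic rule of Lemma 3 for that group. It has error at most $e^{-2l}$, and

$$\kappa^2=n^{7/5}M^{3/5}\le Cn^{7/5}\,W'\,V'^{1/5}\le Cn^{3/2}\,l^{1/10}\,2^{-6l/5}\,W.$$

As $b$ varies, each cell belongs to at most $800\,l\,2^l$ upper windows of level $l$, and to at most as many lower ones. The values of $W$ over the cells sum to at most $8n$. Hence, for each level, side, and half,

$$\sum_b\kappa^2\le Cn^{5/2}\,l^{11/10}\,2^{-l/5}.$$

The square roots of these bounds are summable in $l$. By the Cauchy–Schwarz inequality, the $\kappa$ terms contribute at most $Cn^{5/4}\sqrt Q$ to $\sum_bq_b\operatorname{pen}_b$. The remaining terms contribute $4L\log J$.

For (ii), take any group in the window. Let $S$ consist of the $s$ items of $H$ that contribute most to $D_H$ across the group, or of all of $H$ if $|H|<s$. Then $D_S\ge(s/n)D_H\ge800l$. Use the dyadic rule of Lemma 3 on $S$, declared as sparse of size $s$. With $\ell=\log(e+(n+J)/s)$ we have $L\le C\ell$ and $\log J\le2s\ell$. Thus $\operatorname{pen}_b\le4L(s\ell+\log J)\le Cs\ell^2$. □

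*Lemma 5.* For any split, with probability at least $1-1/J$,

$$\tau\le CJ^{-2}\sum_{r=1}^{J-1}\Gamma_r.$$

*Proof.* For chains $g$ on $A$ and $g'$ on $B$, put $G(\theta)=E_\theta g$ and $G'(\theta)=E_\theta g'$. Let $t_g=\sup\{\theta:G(\theta)\le1/2\}$, with $t_g=0$ if the set is empty. Monotonicity and local independence give

$$\Pr[g(Y_1)\ne1\{\Theta_1>t_g\}]=\int\min(G,1-G)\le\int\{G(1-G')+(1-G)G'\}=\Pr[g(Y_1)\ne g'(Y_1)].\tag{10}$$

We transfer this inequality to the sample. On $2J$ points, the total, dyadic, and sparse types induce at most

$$2J+1,\qquad\binom{n+M}{n}(2J+1),\qquad(en/s)^s(e+2eJ/s)^{s+1}$$

patterns, respectively. The last count follows from Sauer's lemma. Using $\log(1+x)\le x^u/u$ for $0<u\le1$,

$$\log\binom{n+M}n\le n\log\Big(1+\frac Mn\Big)+M\log\Big(1+\frac nM\Big)\le5n^{7/10}M^{3/10}.$$

So each count is at most $\exp\{C(\kappa+\log J)\}$.

The *format* of a pair of chains is its two lists of types. Within a format, the indicators of the first and last events in (10) form two classes. Pattern counts multiply under Boolean operations, and $t_g$ adds a factor of at most $2J+1$. Each class therefore induces at most $e^{C\operatorname{pen}}$ patterns.

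Choose a universal $C_1$ so large that $e^{-C_1(\kappa+\log J)}$, summed over all types, is at most $1/(4J)$. A list of $k$ types can be divided between two chains in at most $2^k$ ways, and $k\ge4$. Hence $e^{-C_1\operatorname{pen}}$, summed over all formats, is at most $1/(2J)$.

In each format, apply the first inequality of (8) to the first class and the second inequality to the second class, but in the direction needed here: the sample count of errors is bounded by its expectation through the second inequality of (8), and the expected number of disagreements is bounded by its sample count through the first. That is, only these two bounds are used, each with $\delta=e^{-C_1\operatorname{pen}}$. Combining them with (10) shows that, with probability at least $1-1/J$, every pair of chains satisfies

$$\#\{j:g(Y_j)\ne1\{\Theta_j>t_g\}\}\le4\,\#\{j:g(Y_j)\ne g'(Y_j)\}+C\operatorname{pen}(g,g').\tag{11}$$

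Work on this event, and fix $r$. Let

$$Z=\{j:\hat g_r(Y_j)=0\},\qquad Z'=\{j:\Theta_j\le t_{\hat g_r}\},\qquad Z''=\{j:R_j\le r\}.$$

The last two sets are nested. By (11) and (5),

$$|Z\triangle Z''|\le2|Z\triangle Z'|+\big||Z|-r\big|\le C\Gamma_r.$$

Since $R_j=1+\sum_r1\{R_j>r\}$, it follows that $\sum_j|T_j-R_j|\le C\sum_r\Gamma_r$.

The last step is a variant of the comparison of Diaconis and Graham (1977). If $j$ and $k$ are misordered, then $|R_j-R_k|\le|T_j-R_j|+|T_k-R_k|$. Charge the pair to the member with the larger error. Examinee $j$ receives at most $4|T_j-R_j|$ charges, which proves the lemma. □

*Proof of Theorems 1 and 2.* Fix the split, and take the cells and chains of Lemma 4. Let $N_b$ be the number of examinees in $I_b$. Let $F_b$ be the total number of errors that $g_b^A$ and $g_b^B$ make in the sample, relative to $1\{\Theta_j>x_b\}$.

Suppose the $r$th smallest ability lies in $I_b$, and insert this pair of chains in (5). The first term is at most $F_b$, and the second is at most $F_b+N_b$. Thus

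$$\sum_r\Gamma_r\le\sum_bN_b(2F_b+N_b+\operatorname{pen}_b).$$

Independence of examinees gives $E(N_bF_b)\le J^2q_b\operatorname{err}_b+2Jq_b$ and $EN_b^2\le J^2q_b^2+Jq_b$. By Lemmas 4 and 5, after averaging over the split,

$$K(\hat R,P)\le C\,E\Big[Q+\frac1J+\frac1J\sum_bq_b\operatorname{pen}_b\Big].\tag{12}$$

Take $a=1$ and $N=n$. Lemmas 1 and 2 give $EQ\le C\omega$. In Lemma 4(i), use $n^{5/4}\sqrt Q/J\le Q+n^{5/2}/J^2$. The logarithmic term satisfies

$$\frac{\log(en)\log J}{J}\le C\Big(\frac1n+\frac{n^{5/2}}{J^2}\Big).$$

Indeed, for $J\le n^2$ the left side is at most $Cn^{3/4}/J$, and the arithmetic–geometric mean inequality applies. For $J>n^2$ it is at most $CJ^{-1/2}\le C/n$. Therefore

$$K(\hat R,P)\le C(\omega+n^{5/2}/J^2).\tag{13}$$

Now take $a=n/s$ and $N=\lceil J/s\rceil$. Then (12), Lemma 2, and Lemma 4(ii) give (6) with $\omega$ in place of $K^*$. Lemma 1 allows $\omega$ to be replaced by $K^*$ in both bounds, which proves Theorem 2.

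Finally, $K^*\le K(\hat R,P)$ for every $J$, because the other examinees' data are independent of a given pair. Letting $J\to\infty$ in (13) gives $K^*\le C\omega$. With Lemma 1, this proves Theorem 1. □

The lower bounds rest on the following construction.

*Lemma 6.* Let $0<\alpha\le1/20$ and $\gamma=1/(20\alpha\sqrt n)$. Let the integer $m\ge1$ and the number $\varepsilon>0$ satisfy

$$4\gamma m\le1,\qquad m\varepsilon\le1,\qquad\gamma^2\varepsilon J\le1/6.$$

There is a random monotone model $P^\xi$ such that, for every procedure $\tilde R$,

$$E_\xi K(\tilde R,P^\xi)\ge\frac{m\varepsilon^2}{11},\qquad E_\xi\,\omega(P^\xi)\le40\sqrt\alpha\,m\varepsilon^2+\frac4n.$$

*Proof.* The blocks are the intervals $((b-1)\varepsilon,b\varepsilon]$, $b=1,\ldots,m$. Let $u(\theta)$ increase linearly from $-1$ to 1 within each block. Put $n'=\lfloor n/2\rfloor$, and let the $\xi_{bi}$ be independent Bernoulli($\alpha$) variables. For $i\le n'$ and $\theta$ in block $b$, set

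$$P_i(\theta)=\mu_b+\gamma\,\xi_{bi}\,u(\theta),\qquad\mu_b=\tfrac14+(2b-1)\gamma.$$

Set $P_i(0)=1/4$, and $P_i=3/4$ beyond the last block. These curves are nondecreasing, with values in $[1/4,3/4]$.

The other items are Guttman items $1\{\theta>t\}$. Of these, $m\le\sqrt n/4$ have thresholds $\varepsilon,\ldots,m\varepsilon$. The rest, at least $n/4$ in number, divide $(m\varepsilon,1]$ into equal intervals.

Two abilities on opposite sides of a threshold have $D\ge\pi^2/4>1$. Hence pairs that do not share a block contribute at most $4/n$ to $\omega$. Within block $b$, the bound $\varphi'\ge1$ gives $D\ge X\gamma^2(u-u')^2$, where $X=\sum_i\xi_{bi}$. Given that both abilities lie in this block, $D\le1$ has probability at most

$$\min\{1,1/(\gamma\sqrt X)\}\le\frac{\sqrt2}{\gamma\sqrt{X+1}}.$$

Since $E(X+1)^{-1}\le1/((n'+1)\alpha)\le2/(n\alpha)$, the expectation of this bound is at most $40\sqrt\alpha$. This proves the second inequality.

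For the first, consider any two examinees, say 1 and 2. With probability $m\varepsilon^2$ they share a block, say $b$. On that event, reveal their unordered abilities, the abilities and responses of everyone else, and $\xi_{b'i}$ for all $b'\ne b$. The two orders remain equally likely. The $\xi_{bi}$ remain independent, with posterior means

$$\eta_i=\frac{\alpha\Lambda_i}{1-\alpha+\alpha\Lambda_i}.$$

Here $\Lambda_i$ is the likelihood ratio of $\xi_{bi}=1$ to $\xi_{bi}=0$ for the other examinees' responses to item $i$. Write $E_0$ for expectation under $\xi_{bi}=0$, including expectation over their abilities. Each of them falls in block $b$ with probability $\varepsilon$, and $\mu_b(1-\mu_b)\ge3/16$. Therefore

$$E\eta_i^2=E_0\frac{\alpha^2\Lambda_i^2}{1-\alpha+\alpha\Lambda_i}\le2\alpha^2\Big(1+\frac{16}3\gamma^2\varepsilon\Big)^{J-2}\le2e\alpha^2.$$

Given what has been revealed, the pairs $(Y_{1i},Y_{2i})$ are independent across items under either order. The Guttman items carry no information about the order. For $i\le n'$, the two laws differ only at $(0,1)$ and $(1,0)$, by at most $2\gamma\eta_i$ at each point, and all four probabilities are at least $1/16$. Their chi-square divergence, and so their Kullback–Leibler divergence, is at most $128\gamma^2\eta_i^2$. Summing over items,

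$$E\,\mathrm{KL}\le128\,e\,n\gamma^2\alpha^2=\frac{128e}{400}<1.$$

By the two-point bound and Jensen's inequality, the pair is misordered with conditional probability at least $e^{-1}/4>1/11$. □

*Proof of Theorem 3.* Let $C_2$ be the constant in $K^*\le C_2\omega$. Choose $\alpha\le1/20$ with $40C_0C_2\sqrt\alpha\le1/22$. For large $n$ we have $\gamma\le1/4$. Put

$$\varepsilon=\min\{1,1/(6\gamma^2J)\},\qquad m=\lfloor\min\{1/(4\gamma),1/\varepsilon\}\rfloor,\qquad\rho=\min\{1,n/J,n^{5/2}/J^2\}.$$

The conditions of Lemma 6 hold, and

$$m\varepsilon^2\ge\tfrac12\min\{\varepsilon^2/(4\gamma),\varepsilon\}\ge c_1\rho,$$

where $c_1>0$ depends only on $\alpha$. Consequently,

$$E_\xi\{K(\tilde R,P^\xi)-C_0K^*(P^\xi)\}\ge\frac{c_1\rho}{22}-\frac{4C_0C_2}n.$$

If $J\le c_0n^{7/4}$, then $n\rho\ge\min\{n,n^{1/4}/c_0,1/c_0^2\}$. Take $c_0\le c_1/44$ small enough, and then $n_0$ large enough, that the right side above is at least $c_1\rho/44$. Some value of $\xi$ attains this bound. □

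*Proof of Theorem 5.* Condition (7) is equivalent to $\omega\to0$. One direction is dominated convergence. For the other, suppose $D_n(\theta,\theta')\le k$ along a subsequence, with $k$ a positive integer. By (3), one of $k$ equal subintervals of $[\theta,\theta']$ has $D_n\le1$. Thus $\omega\ge(\theta'-\theta)^2/k^2$ along that subsequence.

Also, if ability estimates have expected average absolute error $\epsilon$, then the ordering they induce has risk at most $2t+2\epsilon/t$ for every $t>0$. This is because a misordered pair either has abilities within $t$ of each other or has errors summing to more than $t$.

(a) With the ICCs known, other examinees' data are irrelevant, so the same estimator can be applied to every examinee. The preceding remark gives $K^*\to0$, and Lemma 1 gives $\omega\to0$.

(b) Use (6) with $s=\lceil n\sqrt\omega\,\rceil$. The first term is $O(\sqrt\omega)$. Since $n=O(J_n)$, the ratio $x=s/J_n$ tends to zero, and the second term is $O(x\log^2(e+1/x))$. Hence $K(\hat R,P)\to0$.

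The difference $|\hat R_j-R_j|$ is at most the number of misordered pairs containing $j$. With the DKW inequality, this gives

$$E\,J^{-1}\sum_j|\hat\Theta_j-\Theta_j|\le K(\hat R,P)+CJ^{-1/2}\to0.$$

For the curves, put $\Pi_i(x)=\int_0^xP_i$ and $\epsilon_n=\max_i\sup_x|S_i(x)-\Pi_i(x)|$. If the lowest $r$ examinees under $\hat R$ and under $R$ differ by $k$ exchanges, then at least $k^2$ pairs are misordered. Replacing $\hat R$ by $R$ therefore changes $S_i$ by at most $\sqrt\tau$.

Next, $\Pi_i$ is the distribution function on $[0,1]$ of the variable that equals $\Theta_j$ when $Y_{ji}=1$ and equals 2 otherwise. Apply the DKW inequality to these $n$ variables and to $\Theta_j$ itself. Since $S_i$ and $\Pi_i$ are 1-Lipschitz, a union bound gives

$$E\epsilon_n\le\sqrt{K(\hat R,P)}+C\sqrt{\log(2n)/J}\to0.$$

The function $\Pi_i-\epsilon_n$ is convex and lies below $S_i$. So the greatest convex minorant of $S_i$ is within $\epsilon_n$ of $\Pi_i$. Comparing difference quotients, for $0<h\le\theta\le1-h$,

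$$P_i(\theta-h)-2\epsilon_n/h\le\hat P_i(\theta)\le P_i(\theta+h)+2\epsilon_n/h.$$

Integration gives $\int|\hat P_i-P_i|\le4h+2\epsilon_n/h$. The choice $h=\sqrt{\epsilon_n}$ proves both the integrated and the uniform claims.

(c) Along a subsequence with $J_n/n\to0$, apply Lemma 6 to the ordering induced by the ability estimates, with

$$m=\varepsilon=1,\qquad\alpha=\tfrac3{20}\sqrt{J_n/n},\qquad\gamma=1/(3\sqrt{J_n}).$$

For large $n$ its conditions hold, so $E_\xi K\ge1/11$ and $E_\xi\omega\to0$. Since $K\le1$, we have $K\ge1/22$ with probability at least $1/22$. By Markov's inequality, $\omega\le44E_\xi\omega$ with probability at least $43/44$. Choose $\xi$ with both properties. For all other $n$, use equally spaced Guttman items. The resulting array has $\omega\to0$ but $K\not\to0$, so the ability errors cannot tend to zero. □

## References

Blum, A., & Mitchell, T. (1998). Combining labeled and unlabeled data with co-training. *Proceedings of the Eleventh Annual Conference on Computational Learning Theory*, 92–100.

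Boucheron, S., Bousquet, O., & Lugosi, G. (2005). Theory of classification: A survey of some recent advances. *ESAIM: Probability and Statistics, 9*, 323–375.

Dasgupta, S., Littman, M. L., & McAllester, D. (2002). PAC generalization bounds for co-training. *Advances in Neural Information Processing Systems, 14*.

Diaconis, P., & Graham, R. L. (1977). Spearman's footrule as a measure of disarray. *Journal of the Royal Statistical Society, Series B, 39*, 262–268.

Douglas, J. (1997). Joint consistency of nonparametric item characteristic curve and ability estimation. *Psychometrika, 62*, 7–28.

Douglas, J. (2001). Asymptotic identifiability of nonparametric item response models. *Psychometrika, 66*, 531–540.

Flammarion, N., Mao, C., & Rigollet, P. (2019). Optimal rates of statistical seriation. *Bernoulli, 25*, 623–653.

Grayson, D. A. (1988). Two-group classification in latent trait theory: Scores with monotone likelihood ratio. *Psychometrika, 53*, 383–392.

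He, Y. (2024). Extended asymptotic identifiability of nonparametric item response models. *Psychometrika, 89*. arXiv:2310.20165.

Kakutani, S. (1948). On equivalence of infinite product measures. *Annals of Mathematics, 49*, 214–224.

Ma, R., Cai, T. T., & Li, H. (2021). Optimal permutation recovery in permuted monotone matrix model. *Journal of the American Statistical Association, 116*, 1358–1372.

Massart, P. (1990). The tight constant in the Dvoretzky–Kiefer–Wolfowitz inequality. *Annals of Probability, 18*, 1269–1283.

Mokken, R. J. (1971). *A theory and procedure of scale analysis*. The Hague: Mouton.

Pilliat, E., Carpentier, A., & Verzelen, N. (2023). *Optimal rates for ranking a permuted isotonic matrix in polynomial time*. arXiv:2310.01133.

Ramsay, J. O. (1991). Kernel smoothing approaches to nonparametric item characteristic curve estimation. *Psychometrika, 56*, 611–630.

Ramsay, J. O., & Wiberg, M. (2017). A strategy for replacing sum scoring. *Journal of Educational and Behavioral Statistics, 42*, 282–307.

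Tsybakov, A. B. (2009). *Introduction to nonparametric estimation*. New York: Springer.
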